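\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Policy Iteration on Grids:\\ Rounding Alone Can Destroy Newton-Type Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration is a Newton method, and its local quadratic convergence is the usual explanation for its small iteration counts. We show that this explanation can fail for the finite Markov decision processes obtained by restricting a smooth control problem to a grid. We consider nondegenerate scalar deterministic problems with discount factor $\gamma$, whose optimal policy is an increasing contraction with slope $\lambda$ at the steady state, where $\gamma\lambda^2\le 1/7$. The grid is uniform, has mesh $1/n$ and contains the steady state. Let $\lambda$ be rational, and let the initial policy be tangent to the optimal one at the steady state, with a curvature that is neither zero nor optimal. We prove that policy iteration then needs $\Theta(\log n)$ iterations to reach the accuracy of the grid. Value iteration achieves the same order, whereas for analytic data the undiscretized policy iteration needs only $\bO(\log\log n)$ iterations. For linear-quadratic problems with any real $\lambda$ in the same range, a Baire-generic linear initial feedback needs at least $(\log n)^{1/2-o(1)}$ iterations on infinitely many grids. In both cases the Newton steps amplify rounding errors into a jump of the policy that reproduces itself.
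\end{abstract}

\section{INTRODUCTION}

Dynamic programming is often applied to a problem with continuous states by restricting the states to a grid. The result is a large finite Markov decision process (MDP). Policy iteration (PI) is a popular solver for such MDPs because it tends to need far fewer iterations than value iteration (VI). This advantage is commonly attributed to the fact that PI is Newton's method for the Bellman equation~\cite{bertsekas}.

The Newton interpretation has a long history. Kleinman~\cite{kleinman} and Hewer~\cite{hewer} obtained quadratic convergence for linear-quadratic problems with linear policies. Puterman and Brumelle~\cite{pb} obtained it under a Lipschitz condition on the greedy transition operator. Gargiani et al.~\cite{gargiani} identified PI on a finite MDP with the semismooth Newton method, deduced local quadratic convergence, and related it to the iteration counts seen in control and operations research. Their constant and their region of attraction depend on the MDP.

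For a discretized problem, such a theorem explains small iteration counts only if it is essentially uniform in the mesh. Mesh-independence principles of this kind hold for many smooth~\cite{abpr} and semismooth~\cite{hu} equations. For PI, Santos and Rust~\cite{sr} proved superlinear and quadratic estimates for interpolated growth models, with constants that depend on the mesh. The recent bounds of Cho and Kim~\cite{chokim} also deteriorate under refinement, and they point out that their analysis gives no matching lower bound. In continuous time it is known that policy improvement reduces regularity~\cite{ttz,eah}. Gomes et al.~\cite{gomes} prove local quadratic convergence for viscous equations and use Nash--Moser smoothing when the viscosity is small. Hall et al.~\cite{hall} study how quadrature affects PI for elliptic equations. The strong lower bounds on the iteration count of PI~\cite{fearnley,zy} use MDPs built for that purpose.

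In this work we prove that PI has no mesh-independence principle, even for analytic problems with one state, a unique steady state and no active constraints. To our knowledge, these are the first lower bounds which show that rounding alone slows down a quadratically convergent PI. We call $n^{-2}$ the accuracy of the grid with mesh $1/n$, since the discretization error is $\bO(n^{-2})$. Our contributions are listed below. They all rely on Assumption~\ref{ass}, which includes the condition $\gamma\lambda^2\le1/7$ on the optimal closed-loop slope $\lambda$.
\begin{itemize}
\item In Section~\ref{sec:cliffs} we identify a type of jump in the policy, which we call a \textit{cliff}. As long as the error downstream of a cliff is small, one iteration produces a new cliff that is smaller by at most a constant factor.
\item In Section~\ref{sec:warm} we consider rational $\lambda$ and a fixed initial policy that is tangent to the optimal one, with a curvature that is neither zero nor optimal. On every fine grid PI needs $\Theta(\log n)$ iterations to reach the accuracy of the grid. For analytic data, $\bO(\log\log n)$ iterations suffice without discretization. An example is the Brock--Mirman growth model~\cite{bm} with capital share $1/3$ and a quadratic warm start.
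\item In Section~\ref{sec:linear} we consider linear-quadratic problems and linear initial feedbacks, with no arithmetic condition on $\lambda$. PI on the grid reaches the accuracy $\exp(-c\sqrt{\log n})$ at Newton speed. For a Baire-generic gain and infinitely many $n$, it then stalls near this accuracy for $(\log n)^{1/2-o(1)}$ iterations.
\end{itemize}

\noindent\textbf{Notation.} We write $[t]=\lfloor t+1/2\rfloor$ and $t_+=\max\{t,0\}$. The positive constants $c$ and $C$ may change from line to line. They and the constants in $\bO(\cdot)$ depend only on the control problem and on the initial policy or reference gain. We write $\alpha\asymp\beta$ if $c\beta\le\alpha\le C\beta$. An interval of states means the set of grid points in that interval.

\section{BACKGROUND}

We consider deterministic problems on $X=[-1,1]$ with discount factor $\gamma\in(0,1)$. In state $x$ the controller chooses the successor $y\in X$ and pays $g(x,y)$. A system $x^+=f(x)+u$ takes this form with $u=y-f(x)$. A policy is a map $\pi:X\to X$, and $V^\pi$ is its discounted cost. Let $V^*$ be the optimal cost, let $\varphi$ be an optimal policy, and let
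\begin{equation*}
A(x,y)=g(x,y)+\gamma V^*(y)-V^*(x)\ge 0 .
\end{equation*}
By telescoping, $V^\pi(x)-V^*(x)=\sum_{t\ge0}\gamma^tA(x_t,x_{t+1})$ along the trajectory of $\pi$ from $x$.

\begin{assumption}\label{ass}
The functions $g$, $V^*$ and $\varphi$ are $C^3$, and $A(x,y)\ge c\,(y-\varphi(x))^2$. Moreover $\varphi(0)=0$, $0<\varphi'\le\bar\lambda<1$ on $X$, and $\lambda=\varphi'(0)$ satisfies $\gamma\lambda^2\le1/7$.
\end{assumption}

This assumption is in force throughout. By Taylor's formula, $A(x,y)=a(x,y)(y-\varphi(x))^2$ with a positive $C^1$ function $a$. We scale the cost so that $a(0,0)=1$. For a linear-quadratic regulator (LQR) with optimal closed-loop pole $\lambda$ we have $A(x,y)=(y-\lambda x)^2$.

\subsection{Policy Iteration on a Grid}

PI evaluates $V^{\pi_k}$ and then chooses $\pi_{k+1}(x)$ as a minimizer of $g(x,y)+\gamma V^{\pi_k}(y)$. We speak of \textit{exact PI} when $x$ and $y$ range over $X$, and of \textit{grid PI} when they range over $X_n=\{i/n:|i|\le n\}$. Thus grid PI is ordinary PI on a finite MDP with $2n+1$ states. Starting it from $\psi:X\to X$ means that $\pi_0(x)=[n\psi(x)]/n$. Ties in the minimization may be broken arbitrarily.

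Let $V_n^*$ be the optimal cost on the grid. The rounded optimal policy shows that $0\le V_n^*-V^*\le Cn^{-2}$. We study
\begin{equation*}
E_{n,k}=\Vert V^{\pi_k}-V_n^*\Vert_\infty,\quad K_n=\min\{k:E_{n,k}\le n^{-2}\}.
\end{equation*}
Termination takes at least $K_n$ iterations. The policy improvement inequality~\cite{puterman} reads
\begin{equation}\label{eq:improve}
V^{\pi_{k+1}}(x)\le\min_y\{g(x,y)+\gamma V^{\pi_k}(y)\}\le V^{\pi_k}(x).
\end{equation}
It gives $E_{n,k+1}\le\gamma E_{n,k}$, so $K_n=\bO(\log n)$ from every initial policy, just as for VI.

\subsection{Exact Policy Iteration}\label{sec:exact}

For the LQR, exact PI from a gain $\lambda_0\in(0,1)\setminus\{\lambda\}$ is Hewer's iteration~\cite{hewer}. Its policies are $\lambda_kx$ and its errors are $\beta_kx^2$, where
\begin{equation}\label{eq:hewer}
\beta_k=\frac{(\lambda_k-\lambda)^2}{1-\gamma\lambda_k^2},\qquad
\lambda_{k+1}=\frac{\lambda}{1+\gamma\beta_k}.
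\end{equation}
By~\eqref{eq:improve}, $0<\beta_{k+1}\le\gamma\lambda^2\beta_k$. Hence $\lambda_0\ne\lambda_1$ and $0<\lambda_1<\lambda_2<\dots\to\lambda$. With $\eps_k=|\lambda_k-\lambda|$, it follows from~\eqref{eq:hewer} that
\begin{equation}\label{eq:eps}
\begin{gathered}
\eps_{k+1}\asymp\eps_k^2,\qquad|\lambda_k-\lambda_{k+1}|\asymp\eps_k,\\
\log(1/\eps_k)=\alpha2^k+\bO(1)\quad\text{for some }\alpha>0.
\end{gathered}
\end{equation}

For comparison we also record a nonlinear counterpart, which only takes standard Cauchy estimates.

\begin{proposition}\label{prop:exact}
Let $A$, $\varphi$ and $\psi$ be analytic near the origin, with $\psi(0)=0$ and $\psi'(0)=\lambda$. The iterates of exact PI from $\psi$ are uniquely defined on a fixed neighborhood of the origin, and every run satisfies $\Vert V^{\pi_k}-V^*\Vert_\infty\le C\exp(-c2^k)$.
\end{proposition}
\begin{proof}
Let $u_k=\pi_k-\varphi$, $e_k=V^{\pi_k}-V^*$ and $\lambda'=(1+\lambda)/2$. On the complex disc $D$ of small radius $r$ we have $|\varphi(z)|\le\lambda'|z|$. The constants below do not depend on $r$.

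Suppose that $u_k$ is holomorphic on $D$ with $|u_k|\le\eps r$, where $\eps$ is small. Then $\pi_k$ maps $D$ into itself, so $e_k$ is holomorphic on $D$ and $e_k=\bO(\eps^2r^2)$. On the disc of radius $(1+\lambda')r/2$ this gives $e_k'=\bO(\eps^2r)$ and $e_k''=\bO(\eps^2)$. The stationarity equation
\begin{equation*}
u=-\gamma e_k'(\varphi(z)+u)/(2a+u\,\partial_ya),
\end{equation*}
with $a$ evaluated at $(z,\varphi(z)+u)$, is therefore a contraction on $|u|\le C\eps^2r$. It has a holomorphic solution on $D$.

For real $x\in D$, since $e_k\ge0$, every successor that is at least as good as $\varphi(x)$ lies within $\bO(\eps r)$ of it. The objective is strictly convex there, so the solution above is $u_{k+1}$. Thus $\eps$ is replaced by $C\eps^2$. By tangency we may start with $\eps=\bO(r)$, which proves the bound on $(-r,r)$. Finally, $e_{k+1}\le\gamma\,e_k\circ\varphi$ by~\eqref{eq:improve}, and a fixed iterate of $\varphi$ maps $X$ into $(-r,r)$.
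\end{proof}

In both situations exact PI reaches the accuracy $n^{-2}$ after $\log_2\log n+\bO(1)$ iterations.

\section{MESH DEPENDENCE OF POLICY ITERATION}

In the proofs we use \textit{grid units}. States are integers $|x|\le n$, and $\varphi(x)$, $\psi(x)$ and $A(x,y)$ stand for $n\varphi(x/n)$, $n\psi(x/n)$ and $n^2A(x/n,y/n)$. We put
\begin{equation*}
u_k=\pi_k-\varphi,\qquad e_k(x)=n^2(V^{\pi_k}-V^*)(x/n)\ge0 .
\end{equation*}
Then $n^2E_{n,k}\ge\max e_k-C$, and grid PI becomes
\begin{equation}\label{eq:pi}
\begin{aligned}
e_k(x)&=A(x,\pi_k(x))+\gamma e_k(\pi_k(x)),\\
\pi_{k+1}(x)&\in\arg\min_y\{A(x,y)+\gamma e_k(y)\}.
\end{aligned}
\end{equation}
Inequality~\eqref{eq:improve} yields
\begin{equation}\label{eq:pull}
A(x,\pi_{k+1}(x))\le e_{k+1}(x)\le C+\gamma e_k([\varphi(x)]).
\end{equation}
If $x$, $x'$ and $y$ are all $\bO(\delta n)$, then
\begin{equation}\label{eq:local}
\begin{aligned}
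A(x,y)&=(1+\bO(\delta))(y-\varphi(x))^2,\\
\varphi(x')-\varphi(x)&=(\lambda+\bO(\delta))(x'-x).
\end{aligned}
\end{equation}

We also use the monotonicity of greedy policies, in the manner of Topkis~\cite{topkis}. Since $\partial_{xy}A(0,0)=-2\lambda$, we have $\partial_{xy}A<0$ on a box $|x|,|y|\le cn$. If $x<x'$ and $y>y'$ lie in this box, then
\begin{equation*}
A(x,y)+A(x',y')>A(x,y')+A(x',y),
\end{equation*}
so $y$ and $y'$ cannot be greedy successors of $x$ and $x'$. Hence for $k\ge1$ the graph of $\pi_k$ is nondecreasing inside the box. For the LQR the box is the whole grid.

\subsection{Cliffs}\label{sec:cliffs}

We fix a small tolerance $\eta>0$, which is determined by the proof of Lemma~\ref{lem:one}.

\begin{definition}[cliff]
A policy $\pi=\varphi+u$ has a \textit{cliff} of size $S$ at $x_0$ if there is a sign $\sigma\in\{-1,1\}$ such that
\begin{align}
&|\sigma u(x_0+\sigma j)-(S-\lambda j)|\le\eta S,\quad 0\le j\le \tfrac{S}{2\lambda},\label{eq:c1}\\
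&-\eta S\le-\sigma u(x_0-\sigma)\le S/2.\label{eq:c2}
\end{align}
\end{definition}

On one side of a cliff, a whole range of states is sent to nearly the same successor, and the loss rises to about $S^2$. In the adjacent state it is at most about $S^2/4$. The next greedy policy exploits this drop. The following lemma shows that it thereby creates a new cliff.

\begin{lemma}\label{lem:one}
Let $k\ge1$ and let $\pi_k$ have a cliff of size $S\ge\eta^{-2}$ at $x_0$, with $|x_0|+S\le\eta^2n$. Suppose that $e_k\le\eta^2S^2$ at all states within distance $2S$ of $\varphi(x_0)$. Then $\pi_{k+1}$ has a cliff of size $S'\in[\gamma\lambda S,S]$ at a state $x_1$ with $|\varphi(x_1)-x_0|\le S$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\eta$. By reflection we may take $\sigma=1$. Put
\begin{equation*}
\ell=\frac S\lambda,\qquad b=\gamma\lambda^2\le\frac17,\qquad\omega=\frac b{1+b}\le\frac18,
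\end{equation*}
and $U=(-u_k(x_0-1))_+\le S/2$.

We start with bounds on $e_k$. For $w=\bO(S)$,
\begin{align}
e_k(x_0+w)&\ge(S-\lambda w)_+^2-\bO(\eta S^2),&&w\ge0,\label{eq:lowR}\\
e_k(x_0+w)&\ge(U-\lambda|w|)_+^2-\bO(\eta^2S^2),&&w<0.\label{eq:lowL}
\end{align}
Both are trivial if $A(x_0+w,\pi_k(x_0+w))\ge S^2$. Otherwise $u_k(x_0+w)=\bO(S)$, so monotonicity and~\eqref{eq:local} apply. Then~\eqref{eq:lowR} follows from $\pi_k(x_0+w)\ge\pi_k(x_0)$, and~\eqref{eq:lowL} from $\pi_k(x_0+w)\le\pi_k(x_0-1)$.

For $-1\le w\le\ell/2$, the successor of $x_0+w$ is within $2S$ of $\varphi(x_0)$. Hence~\eqref{eq:pi}, \eqref{eq:c1} and~\eqref{eq:c2} give
\begin{equation}\label{eq:up}
\begin{aligned}
e_k(x_0+w)&\le(S-\lambda w)^2+\bO(\eta S^2),\quad0\le w\le\ell/2,\\
e_k(x_0-1)&\le U^2+\bO(\eta^2S^2).
\end{aligned}
\end{equation}

Now consider a state $x$ with $t=\varphi(x)-x_0\in[0.55\,b\ell,\ell/3]$, and let $Q(w)=A(x,x_0+w)+\gamma e_k(x_0+w)$. Since $Q(-1)=\bO(S^2)$, only $w=\bO(S)$ can be optimal.

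For $w<0$, inequality~\eqref{eq:lowL} gives
\begin{equation*}
Q(w)\ge t^2+\gamma U^2+2(t-\gamma\lambda U)|w|-\bO(\eta^2S^2).
\end{equation*}
Here $\gamma\lambda U\le b\ell/2$, and $Q(-1)\le t^2+\gamma U^2+\bO(\eta^2S^2)$. So the minimum over $w<0$ is $t^2+\gamma U^2+\bO(\eta^2S^2)$, and it is attained only at points $w=\bO(\eta^2S)$.

For $w\ge0$, consider the strongly convex function $(w-t)^2+b(\ell-w)_+^2$. Its minimum is $\omega(\ell-t)^2$, attained at $w_t=t+\omega(\ell-t)\le5\ell/12$. By~\eqref{eq:lowR} and~\eqref{eq:up}, the minimum of $Q$ over $w\ge0$ is $\omega(\ell-t)^2+\bO(\eta S^2)$, and it is attained only at points $w=w_t+\bO(\sqrt\eta S)$.

Up to $\bO(\eta S^2)$, the two minima differ by
\begin{equation*}
\Delta(t)=t^2+\gamma U^2-\omega(\ell-t)^2 .
\end{equation*}
We have $\Delta'\ge\omega\ell$ on $[0,\ell/3]$ and $\Delta(0.3\,\ell)>0$. At $t_0=2\omega\ell/(1+2\omega)\ge1.4\,b\ell$, the bound $\gamma U^2\le b\ell^2/4$ gives
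\begin{equation*}
\frac{\Delta(t_0)}{\omega\ell^2}\le\frac1{4(1-\omega)}-\frac{1-4\omega}{(1+2\omega)^2}\le\frac27-\frac8{25}<0 .
\end{equation*}
Thus $\Delta$ has a root $s\in[t_0+cS,\,0.3\,\ell]$, and $s\le\sqrt\omega\,\ell\le\sqrt\gamma S$. Since $\omega(\ell-t_0)=t_0/2$, we also have
\begin{equation}\label{eq:margin}
0<\omega(\ell-s)\le s/2-cS .
\end{equation}

Go through the states with $t\in[0.4\,s,\ell/3]$ in increasing order, and let $x_1+1$ be the first one whose greedy successor has $w\ge0$. Then $S'=\varphi(x_1)-x_0=s+\bO(\eta S)$, which lies in $[\gamma\lambda S,S]$. For $0\le j\le S'/(2\lambda)$, the state $x_1-j$ has $t=S'-\lambda j+\bO(\eta^2S)\ge0.4\,s$, and so it chooses $w<0$. Therefore
\begin{align*}
-u_{k+1}(x_1-j)&=S'-\lambda j+\bO(\eta^2S),\\
u_{k+1}(x_1+1)&=\omega(\ell-s)+\bO(\sqrt\eta S).
\end{align*}
For small $\eta$, these relations and~\eqref{eq:margin} give~\eqref{eq:c1} and~\eqref{eq:c2} with $\sigma=-1$.
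\end{proof}

The greedy step turns an error $\eta$ into an error $\sqrt\eta$ on one side of the new cliff. Monotonicity prevents this larger error from entering~\eqref{eq:lowL}. This is what allows the lemma to be iterated.

\begin{proposition}[persistence]\label{prop:persist}
Let $k\ge1$ and let $\pi_k$ have a cliff of size $S$ at $x_0$. Suppose that $e_k\le\nu$ within distance $R_0S$ of $\varphi(x_0)$, where $R_0=2/(1-\bar\lambda)$. Put
\begin{equation*}
\Gamma=\min\left\{\frac{S^2}{\nu+1},\ \frac n{|x_0|+S}\right\}.
\end{equation*}
If $\Gamma\ge C$, then $n^2E_{n,k+j}\ge\frac12(\gamma\lambda)^{2j}S^2$ for $0\le j\le c\log\Gamma$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:one} repeatedly, obtaining cliffs of $\pi_{k+j}$ at $x_j$ of size $S_j\in[(\gamma\lambda)^jS,S]$. Let $W_j$ be the set of states within $R_0S$ of $\varphi(x_j)$. If $y\in W_{j+1}$, then $|y-x_j|\le(R_0+1)S$, and so
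\begin{equation*}
|[\varphi(y)]-\varphi(x_j)|\le\bar\lambda(R_0+1)S+\tfrac12\le R_0S .
\end{equation*}
Hence~\eqref{eq:pull} gives $e_{k+j}\le\nu+C/(1-\gamma)$ on $W_j$. Also $|x_j|+S\le C^j(|x_0|+S)$, because $\varphi'\ge c$. For $j\le c\log\Gamma$ we have $(\gamma\lambda)^{2j}\ge\Gamma^{-1/2}$ and $C^j\le\Gamma^{1/2}$, so the hypotheses of the lemma continue to hold. Finally, $e_{k+j}(x_j)\ge(1-\bO(\eta))S_j^2$ and $S_j^2\ge\Gamma^{1/2}$.
\end{proof}

It remains to produce a first cliff. For this we only need a jump in the lower envelope of the cost.

\begin{definition}[step]
Let $\delta>0$ be small and $s\ge1/\delta$. A function $f$ on an interval of states $I\supseteq[z,z+3s]$ has a \textit{$\delta$-step} of size $s$ at the state $z$ if
\begin{enumerate}
\item $f\ge-(1+\delta)s^2$ on $I$ and $f(z)\le-(1-\delta)s^2$;
\item $f(y)\ge-\delta s^2$ for all $y\ge z+\delta s$ in $I$;
\item every real $t\in[z+s/3,z+2s]$ is within $\delta s$ of a state $y$ with $f(y)\le\delta s^2$.
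\end{enumerate}
This step has its high side on the right. The mirror image has its high side on the left.
\end{definition}

The next lemma and its mirror image describe the response of a greedy policy to a step.

\begin{lemma}\label{lem:step}
Let $f$ have a $\delta$-step of size $s$ at $z$, let $t-z\in[s/3,2s]$, and let $y$ minimize $(y-t)^2+f(y)$ over $I$. Then one of the following holds:
\begin{align*}
&\text{(captured)}&&|y-z|\le3\delta s,&&t-z\le(1+3\delta)s;\\
&\text{(free)}&&|y-t|\le\sqrt{3\delta}\,s,&&t-z\ge(1-3\delta)s.
\end{align*}
Suppose further that $|z|+s\le\delta n$. For each $x$ with $\varphi(x)-z\in[0.4s,1.5s]$, let $\pi(x)$ be such a minimizer, with $|t-\varphi(x)|\le\delta s$ and with $f$ possibly depending on $x$. If $\delta$ is small enough, then $\pi$ has a cliff of size $S=(1+\bO(\delta))s$ at a state $x_0$ with $|\varphi(x_0)-z|=S$.
\end{lemma}
\begin{proof}
The objective is at most $(t-z)^2-(1-\delta)s^2$ at $z$, and at most $2\delta s^2$ at the state given by condition 3. If $y<z+\delta s$, comparing with these two values and using $f(y)\ge-(1+\delta)s^2$ gives the first alternative. Otherwise $f(y)\ge-\delta s^2$, and the same comparisons give the second.

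For the last claim, let $x_0+1$ be the first free state in the given range and put $S=\varphi(x_0)-z=(1+\bO(\delta))s$. The states $x_0-j$ with $0\le j\le S/(2\lambda)$ are in the range and are captured. So $-u(x_0-j)=S-\lambda j+\bO(\delta s)$, while $u(x_0+1)=\bO(\sqrt\delta s)$.
\end{proof}

Steps arise from the arithmetic of rounding. The periodicity in the next lemma is of the kind familiar from Collatz-type maps~\cite{terras}.

\begin{lemma}\label{lem:digits}
Let $p$ and $q$ be coprime positive integers, let $\tau\in(0,1)$, and let $j_0,\dots,j_{T-1}\in\mathbb Z$. For $x\in\mathbb Z$ put $x_0=x$, $x_{t+1}=\lfloor(px_t+j_t)/q\rfloor$ and
\begin{equation*}
\Phi(x)=\sum_{t<T}\tau^t\,(x_{t+1}-px_t/q).
\end{equation*}
Then $\Phi$ has period $q^T$. Raising $j_0$ by one raises both its minimum and its maximum by $1/q$.
\end{lemma}
\begin{proof}
Adding $q^T$ to $x$ adds $p^tq^{T-t}$ to $x_t$ and leaves each term unchanged. Now choose $i$ with $pi\equiv1\pmod{q^T}$. The first iterate of $x+i$ under $j_0$ and the first iterate of $x$ under $j_0+1$ agree modulo $q^{T-1}$. So the terms with $t\ge1$ agree, while the term with $t=0$ is larger by $1/q$ in the second case. The new function is therefore $\Phi(x+i)+1/q$.
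\end{proof}

\subsection{Warm Starts}\label{sec:warm}

A common initial policy for a nonlinear problem comes from its linear-quadratic approximation at the steady state. Such a policy is tangent to the optimal one, which is the situation of Proposition~\ref{prop:exact}. The following theorem determines the behavior of grid PI.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $\lambda$ rational. Let $\psi:X\to X$ be $C^3$ near the origin, with
\begin{equation*}
\psi(0)=0,\quad\psi'(0)=\lambda,\quad\psi''(0)\notin\{0,\varphi''(0)\}.
\end{equation*}
There are $c,\rho>0$ such that, for all large $n$, grid PI started from $\psi$ satisfies
\begin{equation*}
E_{n,k}\ge\rho^k\,n^{-11/6}\qquad\text{for }1\le k\le c\log n .
\end{equation*}
In particular, $K_n=\Theta(\log n)$.
\end{theorem}
\begin{proof}
Write $\lambda=p/q$ in lowest terms. In the original units let $\kappa=\psi''(0)/2$ and $\kappa_*=\varphi''(0)/2$. Put $M=n^{1/12}$, let $T$ be the largest integer with $q^{2T}\le M$, and let
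\begin{equation*}
\nu=M+\gamma^TM^2=\bO(M^{2-c}).
\end{equation*}
In grid units, for $x=\bO(M^7)$, we have
\begin{equation}\label{eq:taylor}
\begin{aligned}
h(x):=\psi(x)-\lambda x&=\kappa x^2/n+\bO(M^{-3}),\\
\varphi(x)-\lambda x&=\kappa_*x^2/n+\bO(M^{-3}),
\end{aligned}
\end{equation}
and~\eqref{eq:local} holds with $\delta=M^{-5}$. The initial policy is
\begin{equation*}
\pi_0(x)=\left\lfloor\frac{px+j(x)}q\right\rfloor,\qquad j(x)=\left\lfloor\frac{2qh(x)+q}2\right\rfloor .
\end{equation*}

\textit{A point where the rounding rule changes.} Choose an integer $J$ with the sign of $\kappa$, such that $J\equiv q\pmod{2q^2}$ and $|J|=M^2+\bO(1)$. Since $h$ is strictly monotone on $(0,cn)$, there is a real $\zeta\asymp M^7$ with $2qh(\zeta)=J$. The number $J+q$ is even. So on the states $\zeta+\bO(M^2)$ the function $j$ takes two consecutive values, and it switches at $\zeta$.

For $1\le m\le2T$ and $x=\lambda^m\zeta+\bO(M^2)$, relation~\eqref{eq:taylor} gives
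\begin{equation*}
2qh(x)=\lambda^{2m}J+\bO(M^{-3}).
\end{equation*}
As $q^2\nmid J$, the distance from $\lambda^{2m}J$ to $\mathbb Z$ is at least $q^{-2m}\ge M^{-2}$. Hence $j$ is constant on the states $\lambda^m\zeta+\bO(M^2)$ for each such $m$.

\textit{The initial cost.} For real $v$ with $|v|\le2\zeta$, let $W(v)$ be the set of states within $RM^2$ of $v$. Here $R$ is a large constant, and $n$ is large in terms of $R$. Put $Z=v^2/n=\bO(M^2)$. The trajectory of $\pi_0$ from $x\in W(v)$ satisfies $x_t=\lambda^tv+\bO(M^2)$. By~\eqref{eq:taylor},
\begin{align*}
x_{t+1}-\lambda x_t&=\kappa\lambda^{2t}Z+\xi_t\quad\text{with }|\xi_t|\le1,\\
u_0(x_t)&=(\kappa-\kappa_*)\lambda^{2t}Z+\xi_t+\bO(M^{-3}).
\end{align*}
Squaring and summing, with $G=(\kappa-\kappa_*)Z$, we get
\begin{equation}\label{eq:e0}
e_0(x)=\frac{G^2}{1-\gamma\lambda^4}+2G\sum_{t\ge0}(\gamma\lambda^2)^t\xi_t+\bO(1).
\end{equation}
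Thus on $W(v)$ the function $e_0$ is $\bO(M^4)$ and has oscillation $\bO(M^2)$, with constants independent of $R$. If $|\varphi(x)|\le2\zeta$, then~\eqref{eq:pull} shows that $\pi_1(x)\in W(\varphi(x))$ for large $R$. Comparison with the successor $[\varphi(x)]$ then gives
\begin{equation}\label{eq:u1}
A(x,\pi_1(x))=\bO(M^2),\qquad u_1(x)=\bO(M).
\end{equation}

Truncating~\eqref{eq:e0} at $T$ shows that, on $W(v)$,
\begin{equation}\label{eq:e0T}
e_0(x)=D_v+2G\sum_{t<T}(\gamma\lambda^2)^t(x_{t+1}-\lambda x_t)+\bO(\nu),
\end{equation}
where $D_v$ does not depend on $x$. We apply Lemma~\ref{lem:digits} to this sum with $j_t=j(x_t)$. The period is $q^T\le\sqrt M$.

\textit{The first cliff.} On $W(\zeta)$ the values $j_1,\dots,j_{T-1}$ are constant, and $j_0$ changes by one at $\zeta$. So, up to $\bO(\nu)$, the function $e_0$ is periodic on each side of $\zeta$, and the minima of the two periodic functions differ by $H=2|G|/q\asymp M^2$. Let $e_+$ be the larger minimum. Let $z=\zeta+\bO(\sqrt M)$ be a minimizer of the periodic function on the lower side. Then $\gamma(e_0-e_+)$ has an $o(1)$-step of size $\sqrt{\gamma H}$ at $z$.

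If $\varphi(x)=z+\bO(M)$, then $\pi_1(x)\in W(\zeta)$ by~\eqref{eq:u1}, and $A(x,y)=(y-\varphi(x))^2+\bO(1)$ for $y\in W(\zeta)$. By Lemma~\ref{lem:step}, $\pi_1$ has a cliff of size $S\asymp M$ at a state $\hat x=\bO(M^7)$ with $\varphi(\hat x)=\zeta+\bO(M)$.

\textit{The error downstream.} Let $y_0$ be within $R_0S$ of $\varphi(\hat x)$, and let $y_{i+1}=\pi_1(y_i)$. By~\eqref{eq:taylor} and~\eqref{eq:u1}, both $\varphi(y_{i-1})$ and $y_i$ equal $\lambda^i\zeta+\bO(M^2)$, with a constant independent of $R$. So they lie in the middle half of $W(\lambda^i\zeta)$.

For $1\le i\le T$, all of $j_0,\dots,j_{T-1}$ are constant on $W(\lambda^i\zeta)$. By~\eqref{eq:e0T}, $e_0$ is periodic there up to $\bO(\nu)$. Comparing $y_i$ with the minimizer of the periodic function nearest to $\varphi(y_{i-1})$ gives
\begin{equation*}
A(y_{i-1},y_i)=\bO(q^{2T}+\nu)=\bO(\nu).
\end{equation*}
For $i>T$ we use~\eqref{eq:u1}. Summing, $e_1(y_0)=\bO(\nu+\gamma^TM^2)=\bO(\nu)$.

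Proposition~\ref{prop:persist} now applies with $k=1$ and $\Gamma\ge n^{c}$. Since $S^2\asymp n^{1/6}$, it gives the stated bound on $E_{n,k}$. After decreasing $c$, this bound exceeds $n^{-2}$ for all $k\le c\log n$. The upper bound on $K_n$ follows from~\eqref{eq:improve}.
\end{proof}

\begin{example}
The theorem applies to every LQR with rational $\lambda\in(0,1)$ and $\gamma\lambda^2\le1/7$, started from $\psi(x)=\lambda x+\kappa x^2$ with $0<|\kappa|\le1-\lambda$. These policies are arbitrarily close to the optimal one.
\end{example}

\begin{example}[optimal growth]
Consider the deterministic Brock--Mirman model with capital $w\in[1/2,3/2]$, next capital $y$ in the same interval, stage cost $-\log(3w^{1/3}/\gamma-y)$ and any $\gamma\in(0,1)$. The optimal policy is $y=w^{1/3}$, and the optimal cost is $-\log w/(3-\gamma)$ up to a constant. With $x=2(w-1)$, Assumption~\ref{ass} holds with $\lambda=1/3$.

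Let $\psi$ be greedy for the second-order Taylor polynomial of the optimal cost at $w=1$. Its first-order condition is
\begin{equation*}
w^{1/3}=y+(1-\gamma/3)\,(y-1)^2/(2-y).
\end{equation*}
So $\psi$ is analytic and tangent to $w^{1/3}$ at $w=1$, and its second derivative there is strictly more negative. Exact PI reaches the accuracy $n^{-2}$ in $\bO(\log\log n)$ iterations, and grid PI needs $\Theta(\log n)$.
\end{example}

The local quadratic convergence established in~\cite{gargiani} concerns one MDP at a time. The next corollary shows that no order above one holds uniformly in the mesh, even up to the discretization error.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, there are no constants $C,r,\vartheta>0$ such that, for all $n$ and $k$,
\begin{equation*}
E_{n,k}\le r\ \Longrightarrow\ E_{n,k+1}\le C\,(E_{n,k}^{1+\vartheta}+n^{-2}).
\end{equation*}
\end{corollary}
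\begin{proof}
Together with $E_{n,k}\le C\gamma^k$, this implication would give $E_{n,k}=\bO(n^{-2})$ for some $k=\bO(\log\log n)$. That contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Linear Feedbacks}\label{sec:linear}

We now let $\lambda$ be any real number allowed by Assumption~\ref{ass}, and take $A(x,y)=(y-\lambda x)^2$. When the initial gain is wrong, the rounding errors are at first hidden by the error of Hewer's iteration, and we have to follow them through the whole Newton phase.

Given a reference sequence~\eqref{eq:hewer} and a run of grid PI, put
\begin{equation*}
\xi_k(x)=\pi_k(x)-\lambda_kx,\qquad f_k(x)=\frac{\gamma\,(e_k(x)-\beta_kx^2)}{1+\gamma\beta_k},
\end{equation*}
and $d_k=\lambda_k-\lambda_{k+1}$. Completing the square in~\eqref{eq:pi} gives
\begin{align}
f_k(x)&=\gamma\,(2d_kx+\xi_k(x))\,\xi_k(x)+\gamma f_k(\pi_k(x)),\label{eq:f}\\
\pi_{k+1}(x)&\in\arg\min_y\{(y-\lambda_{k+1}x)^2+f_k(y)\}.\label{eq:g}
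\end{align}
A deviation $\xi_k$ enters~\eqref{eq:f} to first order, and~\eqref{eq:g} responds with a square root. The next lemma bounds the resulting amplification.

\begin{lemma}\label{lem:shadow}
Let $r\le c$ and $L\ge1/r$, and suppose that $|\xi_k(x)|\le r(L+|x|)$ for all $x$. Then, for all $x$,
\begin{align*}
|f_k(x)|&\le Cr(\eps_k+r)(L+|x|)^2,\\
|\xi_{k+1}(x)|&\le C\sqrt{r(\eps_k+r)}\,(L+|x|).
\end{align*}
\end{lemma}
\begin{proof}
Since $\lambda_k+2r\le1$, the trajectory of $\pi_k$ from $x$ is bounded by $\max\{|x|,L\}$. Summing~\eqref{eq:f} along it gives the first bound. In~\eqref{eq:g}, compare the minimizer with $[\lambda_{k+1}x]$. For $\xi=|\xi_{k+1}(x)|$ this gives
\begin{equation*}
\xi^2\le1+Cr(\eps_k+r)(L+|x|+\xi)^2 .
\end{equation*}
The second bound follows because $r$ is small and $rL\ge1$.
\end{proof}

The following theorem shows that rounding can achieve this amplification in every step.

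\begin{theorem}\label{thm:linear}
Consider an LQR with $\lambda\in(0,1)$ and $\gamma\lambda^2\le1/7$, and grid PI started from a linear policy.
\begin{enumerate}
\item For each gain $\mu\in(0,1)\setminus\{\lambda\}$ and all large $n$, we have $E_{n,k}\le\exp(-c\sqrt{\log n})$ for $k=\lceil\frac12\log_2\log n\rceil$.
\item Let $\mu\in(0,1)\setminus\{\lambda\}$ be rational with odd denominator. There are irrational gains $\mu_n\to\mu$ such that the run on the $n$-th grid from $\mu_n$ has $K_n\ge c\sqrt{\log n}$ for all large $n$. For infinitely many $n$, this run also satisfies
\begin{equation*}
E_{n,k}\ge\exp(-C\sqrt{\log n})\quad\text{for all }k\le c\sqrt{\log n}.
\end{equation*}
\item There is a dense $G_\delta$ set of gains in $(0,1)$ with the following property. For every $\vartheta>0$ there are infinitely many $n$ such that
\begin{equation*}
E_{n,k}\ge\exp\big(-(\log n)^{\frac12+\vartheta}\big)\quad\text{for all }k\le(\log n)^{\frac12-\vartheta}.
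\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
For the first two assertions we use the reference sequence with $\lambda_0=\mu$.

We start with the first assertion. Lemma~\ref{lem:shadow} with $L=n$ and initial value $r=1/n$ gives $|\xi_k|\le Cn^{1-2^{-k}}$ as long as $2^k\le2\sqrt{\log n}$. Hence $E_{n,k}\le C(\eps_k+n^{-2^{-k}})^2$, and the claim follows from~\eqref{eq:eps}.

For the second assertion write $\mu=p/q$ in lowest terms, and let $m$ be a large integer. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $k$.

\textit{Scales.} Define $r_0=1/L$ and $r_{k+1}=\sqrt{\eps_kr_k}$, and choose an irrational $L=L_m$ for which $r_m\in[\eps_m^2,2\eps_m^2]$. Since $r_0=r_m^{2^m}\prod_{k<m}\eps_k^{-2^k}$, relation~\eqref{eq:eps} gives
\begin{equation}\label{eq:L}
\log L=\tfrac53\,\alpha\,4^m+\bO(2^m).
\end{equation}
Backward induction shows that $r_0\le\dots\le r_m$. Therefore
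\begin{equation}\label{eq:r}
\begin{gathered}
r_k=o(\eps_k),\quad r_k=o(r_{k+1})\quad\text{for }k\le m,\\
r_{m+1}\asymp\eps_m^{3/2}=o(2^{-m}).
\end{gathered}
\end{equation}
Let $n\ge L\exp(2^m)$. We start from the gain $\mu\pm1/(2qL)$, with the sign opposite to that of $d_0$.

Fix $\chi>0$ with $\max\{\mu,\lambda\}(1+2\chi)<1-\chi$, and put
\begin{equation*}
z_k=\frac L{\lambda_1\cdots\lambda_k},\qquad I_k=\big[0,(1+\chi+2^{-k}\chi)z_k\big].
\end{equation*}
We have $|\xi_0(x)|\le r_0(L+|x|)$. By Lemma~\ref{lem:shadow} and~\eqref{eq:r}, a bound $|\xi_k(x)|\le Kr_k(L+|x|)$ reproduces itself with $C\sqrt K$ in place of $K$. So it holds for all $k\le m+1$ with a fixed $K$, and on $I_k$ we obtain
\begin{equation}\label{eq:apriori}
\begin{aligned}
\xi_k&=\bO(r_kz_k)&&(k\le m+1),\\
f_k&=\bO(r_{k+1}^2z_k^2)&&(k\le m).
\end{aligned}
\end{equation}
Since $e_k(0)\le e_0(0)=0$, we have $\pi_k(0)=0$, and monotonicity gives $\pi_k(x)\ge0$ for $x\ge0$. Together with~\eqref{eq:r} and~\eqref{eq:apriori}, this shows that
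\begin{equation}\label{eq:maps}
\pi_{k+1}(I_{k+1})\subseteq I_k,\qquad\pi_k(I_k)\subseteq[0,(1-\chi)z_k].
\end{equation}

\textit{The invariant.} Let $T$ be the largest integer with $q^{4T}\le L$. Choose $c_0\in(0,1/2]$ such that
\begin{equation*}
\nu:=\sqrt L+(\gamma\mu)^TL=\bO(L^{1-c_0}),
\end{equation*}
and put $\theta_k=L^{-c_02^{-k}}$. By~\eqref{eq:L}, $\theta_k\le\exp(-c2^m)$ for $k\le m+1$. Let $B_k$ be the set of states within $C_1r_kz_k$ of $z_k$. We claim that, for suitable constants $C_1,C_2,C_3$ and all $1\le k\le m+1$,
\begin{align}
|\xi_k|&\le C_2\,\theta_kr_kz_k\quad\text{on }I_k\setminus B_k,\label{eq:quiet}\\
\max_{B_k}\xi_k&\ge r_kz_k/C_3.\label{eq:peak}
\end{align}

\textit{The case $k=1$.} We have $\pi_0(x)=\lfloor(px+j(x))/q\rfloor$ with $j(x)=\lfloor q/2\pm x/(2L)\rfloor$. Since $q$ is odd, $j$ is constant on $[0,L)$ and on $(L,3L)$, and it changes by $\pm1$ at $L$. A trajectory of $\pi_0$ from $x\in I_0$ satisfies $x_t=\mu^tx+\bO(1)$ and lies in $[0,L)$ for $t\ge1$. So~\eqref{eq:f} gives
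\begin{equation*}
f_0(x)=2\gamma d_0\,x\,\Phi(x)+\bO(\nu),
\end{equation*}
where $\Phi$ is the function of Lemma~\ref{lem:digits} with $\tau=\gamma\mu$ and $j_0=j(x)$. By our choice of sign, the minimum of $d_0\Phi$ is smaller by $|d_0|/q$ on the right of $L$ than on the left.

By~\eqref{eq:apriori}, the minimizer in~\eqref{eq:g} lies within $\bO(\sqrt L)$ of $\lambda_1x$. On such a window the factor $x$ in $f_0$ can be frozen, at the cost of an error $\bO(\nu)$. If $x\in I_1\setminus B_1$ and $C_1$ is large, the window does not contain $L$. Then $f_0$ is periodic on it up to $\bO(\nu)$, so $\xi_1(x)^2=\bO(q^{2T}+\nu)=\bO(\nu)$. This is~\eqref{eq:quiet}.

On a window around $L$, after subtraction of a constant, $f_0$ has an $o(1)$-step of size $s\asymp\sqrt L$ with its high side on the left. By Lemma~\ref{lem:step}, a state with $\lambda_1x=L-s/2+\bO(1)$ is captured, so $\xi_1(x)\ge s/3$. By~\eqref{eq:quiet} this state lies in $B_1$, which proves~\eqref{eq:peak}.

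\textit{From $k$ to $k+1$, for $1\le k\le m$.} By~\eqref{eq:maps}, trajectories of $\pi_k$ from $I_k$ lie in $I_k\setminus B_k$ after one step. Recall that $d_k<0$ and that $\eps_kr_k=r_{k+1}^2$. From~\eqref{eq:f}, \eqref{eq:r} and~\eqref{eq:quiet} we get
\begin{equation}\label{eq:fquiet}
|f_k|\le CC_2\,\theta_kr_{k+1}^2z_k^2\quad\text{on }I_k\setminus B_k .
\end{equation}
On $B_k$ we get $f_k=-(2+o(1))\gamma|d_k|z_k\xi_k$, up to an error of the size in~\eqref{eq:fquiet}.

Let $x\in I_{k+1}\setminus B_{k+1}$. If $C_1$ is large, then~\eqref{eq:r} and~\eqref{eq:apriori} show that $\pi_{k+1}(x)$ and $[\lambda_{k+1}x]$ both lie in $I_k\setminus B_k$. Comparing them in~\eqref{eq:g}, and using $\theta_kr_{k+1}^2z_k^2\ge1$, gives
\begin{equation*}
|\xi_{k+1}(x)|\le C\sqrt{C_2}\,\theta_{k+1}r_{k+1}z_{k+1}.
\end{equation*}
This is~\eqref{eq:quiet} for $k+1$ if $C_2$ is large.

Next let $z$ minimize $f_k$ over $I_k$ and put $s^2=-f_k(z)$. By~\eqref{eq:apriori}, \eqref{eq:peak} and~\eqref{eq:fquiet}, we have $z\in B_k$ and
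\begin{equation*}
c\,r_{k+1}z_k/\sqrt{C_3}\le s\le Cr_{k+1}z_k .
\end{equation*}
The width of $B_k$ is $o(s)$, and $f_k=o(s^2)$ on $I_k\setminus B_k$. So $f_k$ has an $o(1)$-step of size $s$ at $z$, with its high side on the left. A state with $\lambda_{k+1}x=z-s/2+\bO(1)$ is captured and has $\xi_{k+1}(x)\ge s/3$. It lies in $B_{k+1}$ by~\eqref{eq:quiet}. This is~\eqref{eq:peak} for $k+1$ if $C_3$ is large.

\textit{The cliff.} For $k=m$ the last step has size $s\asymp\eps_m^{3/2}z_m$. On $I_{m+1}$ we have
\begin{equation*}
|\lambda_{m+1}x-\lambda x|=\bO(\eps_m^2z_m)=\bO(\sqrt{\eps_m}\,s).
\end{equation*}
Also $z_m\le C^mL=o(n)$. By Lemma~\ref{lem:step}, $\pi_{m+1}$ has a cliff of size $S\asymp s$ at a state $\hat x$ with $\lambda\hat x=(1+o(1))z_m$.

The states within $R_0S$ of $\lambda\hat x$ lie in $I_{m+1}\setminus B_{m+1}$, and so do their trajectories under $\pi_{m+1}$. There $u_{m+1}=\bO((\theta_{m+1}+\sqrt{\eps_m})S)$. Proposition~\ref{prop:persist} therefore applies with $\Gamma\ge\exp(c2^m)$. Since $S\ge L\exp(-C2^m)$ and $E_{n,k}$ is nonincreasing in $k$, we conclude that
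\begin{equation}\label{eq:final}
n^2E_{n,k}\ge L^2\exp(-C2^m)>1\quad\text{for }k\le c2^m .
\end{equation}

Given $n$, take the largest $m$ with $L_m\exp(2^m)\le n$. By~\eqref{eq:L}, $2^m\asymp\sqrt{\log n}$, so~\eqref{eq:final} gives the bound on $K_n$. For $n=\lceil L_m\exp(2^m)\rceil$ it gives the bound on $E_{n,k}$.

Finally we prove the third assertion. For fixed $n$, the rounded policy is constant in a neighborhood of an irrational gain. Let $\mathcal G_N$ be the interior of the set of gains for which the claimed inequality holds with $\vartheta=1/N$, for some $n\ge N$ and all runs. By the second assertion, the closure of $\mathcal G_N$ contains every rational $\mu\ne\lambda$ in $(0,1)$ with odd denominator. So $\mathcal G_N$ is open and dense, and $\bigcap_N\mathcal G_N$ is the required set by Baire's theorem.
\end{proof}

\begin{remark}
Consider the plant $x^+=\mu x+u$ with $\mu\in(\lambda,1)$, and choose the weights of the quadratic cost so that the optimal pole is $\lambda$. The greedy policy for the cost vector $V=0$ is the rounding of $\mu x$. Hence the third assertion also applies to the customary start $V=0$, for a Baire-generic plant in this family.
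\end{remark}

\section{CONCLUSIONS \& FUTURE WORK}

We showed that the Newton character of PI need not survive discretization. For problems satisfying Assumption~\ref{ass} with rational $\lambda$, the tangent initial policies of Theorem~\ref{thm:main} lead to $\Theta(\log n)$ iterations on the grid, although exact PI converges quadratically for analytic data. For the LQR, Theorem~\ref{thm:linear} identifies $\exp(-(\log n)^{1/2+o(1)})$ as the accuracy at which rounding can end the Newton phase. Local quadratic convergence on each finite MDP is therefore not enough to explain small iteration counts on discretized problems.

Both lower bounds use a closed-loop slope that is rational or very close to a rational number. We have not proved them for Lebesgue-almost every problem or gain. For linear initial feedbacks, a gap remains between the lower bound $\sqrt{\log n}$ and the upper bound $\log n$. It is also open what happens for $\gamma\lambda^2>1/7$, in several dimensions, and for discretizations with interpolation such as that of~\cite{sr}.

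\end{document}
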